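# A Short Proof That Supervised Reward Inference Is Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Reward Inference (SRI) learns rewards from behavior by least-squares regression. Schwarzer et al. (2025) proved that its inferred rewards converge uniformly to the posterior mean, and that its optimal policies are asymptotically Bayes-optimal. Their proof passes through a Glivenko–Cantelli theorem, convergence of parameters, pointwise convergence of rewards, and the Arzelà–Ascoli theorem. We replace these four stages with one inequality, to which the ordinary strong law of large numbers applies. The argument proves the full theorem, and shows that neither compactness of the parameter space nor continuity in the parameter is needed.

## 1 Introduction

An agent that infers goals from behavior must know how the two are related. SRI (Schwarzer et al., 2025) learns this relation from tasks whose rewards are known. Its main guarantee is that, with enough training tasks, it does as well as a Bayesian who knows the joint law of rewards and behavior.

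Most of the work in that guarantee lies in showing that the learned reward is eventually accurate at *every* input, since a policy can exploit an error anywhere. The original proof does this by extracting convergent subsequences, first of parameters and then of reward models.

In this paper, we work with the space of inputs instead. A model that is wrong by $\varepsilon$ somewhere is wrong throughout one of finitely many fixed open sets, which costs it a fixed amount of training loss. It can recover this cost only by correlating with the label noise. But its error is nearly constant on each cell of a fixed finite partition, and the noise averages to zero on each cell. Thus **finitely many sample averages rule out all inaccurate models at once**. Section 4 outlines the argument, and Appendix A gives the complete proof.

## 2 Related Work

The only earlier proof of the theorem that we know is the original one. Table 1 compares our proof with it, and with the shortest alternative we can assemble from classical arguments.

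**Consistency by compactness.** The method of Wald (1949), and that of Jennrich (1969) for least squares, covers a compact parameter set by finitely many neighborhoods and compares empirical with population risk on each. Schwarzer et al. (2025) follow this tradition, citing Sen (2022) for the uniform law of large numbers. Richardson and Bhattacharyya (1986) treat noncompact parameter spaces. Our proof covers only the inputs, and the model family need not even be bounded.

**Least squares in the supremum norm.** Results like our Lemma A.3 are not new. Bertsimas et al. (1999) prove almost sure uniform convergence for Lipschitz regression, and recent work obtains rates by locally perturbing candidate functions (arXiv:2612.09358). Our contribution is the short proof for SRI.

**Borrowed ideas.** Splitting the excess training loss into a quadratic term and a noise term is the standard basic inequality of least squares. Wu (1981), whose strategy is closest to ours, uses this split to exclude all distant parameters, and controls the noise by a strong law in a space of continuous functions. Partitioning a space into sets on which an equicontinuous family barely varies is a device of Ranga Rao (1962), and it also begins the usual proof of Arzelà–Ascoli. We need only this first step, because the noise term is linear in the model. That a pointwise error of an equicontinuous function forces a mean-square error is folklore.

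**From rewards to policies.** Optimality of the posterior-mean reward is due to Ramachandran and Amir (2007). Our two policy steps are condensed from Schwarzer et al. (2025), with one added argument that identifies the posterior mean at every state.

*Table 1: Ingredients of three proofs of uniform reward convergence. All three rest on the strong law of large numbers.*

| Ingredient | Original | Wald-type | Ours |
|---|:-:|:-:|:-:|
| Cited Glivenko–Cantelli theorem | yes | no | no |
| Separate pointwise and uniform stages | yes | no | no |
| Compact set of parameters or models | yes | yes | no |
| Identification of population-risk minimizers | yes | yes | no |

## 3 Background

Consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A$, transition kernel $p$, initial distribution $d_0$, discount $\gamma\in[0,1]$ and horizon $L\le\infty$. For a bounded measurable reward $r:\mathcal S\to\mathbb R$ and a policy $\pi$, write

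$$
J_r(\pi)=\mathbb E\Big[\sum_{i=0}^{L}\gamma^i r(S_i)\,;\pi\Big],\qquad H=\sum_{i=0}^{L}\gamma^i .
$$

**Reward inference.** A task is a random pair $(R,T)$, where $R$ is a reward function and $T\in\mathcal T^N$ is a tuple of behavior trajectories. Let $P_T$ be the law of $T$, let $\mathcal X=\operatorname{supp}P_T$, and let $P(dr\mid t)$ be the posterior of $R$ given $T=t$. The posterior-mean reward and the posterior expected return are

$$
m(s,t)=\int r(s)\,P(dr\mid t),\qquad \bar J_t(\pi)=\int J_r(\pi)\,P(dr\mid t).
$$

A Bayes-optimal policy for $t$ is one that maximizes $\bar J_t$.

**Supervised Reward Inference.** The training tasks $(R_k,T_k)$ are independent copies of $(R,T)$. Each is labeled at $M\ge1$ states $S_{k,j}$, drawn i.i.d. from a law $P_S$ independently of the tasks. Given models $R_\theta:\mathcal S\times\mathcal X\to\mathbb R$ indexed by $\theta\in\Theta$, SRI minimizes

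$$
\hat L_K(\theta)=\frac1{KM}\sum_{k=1}^K\sum_{j=1}^M\big(R_\theta(S_{k,j},T_k)-R_k(S_{k,j})\big)^2 .
$$

On seeing behavior $t$ from a new task, it optimizes the learned reward $R_\theta(\cdot,t)$.

## 4 Theoretical Results

Why can a model with a large error at a single input not keep winning on the training data? Answering this question is the only statistical step in the following theorem of Schwarzer et al. (2025).

**Main Theorem, Paraphrased** (Asymptotic Optimality of SRI).

*Assumptions:* **1)** States and trajectories range over compact spaces, and $H<\infty$. **2)** The random reward is continuous and bounded. **3)** The model family is equicontinuous and contains a version of the posterior mean. **4)** SRI globally minimizes $\hat L_K$. **5)** $P_S$ has full support.

**Claim:** Almost surely, as $K\to\infty$, the learned rewards converge to that version of the posterior mean uniformly on $\mathcal S\times\mathcal X$. The posterior expected returns of their optimal policies converge to the best possible value.

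*Proof sketch.*

Step 1: **Optimality of the Mean.** Return is linear in reward, so the posterior expected return is the return under the posterior mean.

Step 2: **Reward Convergence.** Write a model's error as $Dg$, where $D\ge\varepsilon$ and $\sup|g|=1$. Its excess training loss, divided by $D$, is the sample average of $Dg^2-2\xi g$, where $\xi$ is the label noise. A coarse cover of the inputs bounds the first term from below, and a fine partition bounds the second. The resulting lower bound is the same for all such models and has a positive limit.

Step 3: **Policy Convergence.** A uniform reward error $e$ changes every return by at most $He$, so optimizing the learned reward loses at most $2He$. $\square$

## 5 Conclusion

The Bayes optimality of SRI follows from expanding a square and applying the strong law to finitely many averages at each accuracy level. The same inequality gives an exponentially small failure probability (Remark A.4). Its constants depend on covers of the input space and may be very large, so it does not explain the sample sizes that suffice in practice.

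## References

- D. Bertsimas, D. Gamarnik and J. N. Tsitsiklis. Estimation of time-varying parameters in statistical models: an optimization approach. *Machine Learning* 35:225–245, 1999.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40:633–643, 1969.
- D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. *IJCAI*, 2007.
- R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33:659–680, 1962.
- G. D. Richardson and B. B. Bhattacharyya. Consistent estimators in nonlinear regression for a noncompact parameter space. *Ann. Statist.* 14:1591–1596, 1986.
- W. Schwarzer, J. Schneider, P. S. Thomas and S. Niekum. Supervised Reward Inference. arXiv:2502.18447, 2025.
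- B. Sen. *A Gentle Introduction to Empirical Process Theory and Applications.* Lecture notes, 2022. Revised as arXiv:2612.41836.
- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations.* arXiv:2612.09358, 2026.
- A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20:595–601, 1949.
- C.-F. Wu. Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9:501–513, 1981.

## A Proof of the Bayes Optimality of SRI

Section A.1 fixes the assumptions, and Sections A.2–A.4 carry out the three steps.

### A.1 Preliminaries

**Notation.** Let $\mathcal Z=\mathcal S\times\mathcal X$ and $\mu=P_S\times P_T$, and let $\|\cdot\|$ be the supremum norm on $\mathcal Z$. Metric spaces carry their Borel $\sigma$-algebras. As the original statement presupposes, $(r,s)\mapsto r(s)$ is measurable and the posterior is a regular conditional distribution. Both are automatic when $R$ is a random continuous function on a compact metric space.

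**Assumption 1** (Spaces and Functions). $\mathcal S$ and $\mathcal T^N$ are compact metric spaces, so $\mathcal Z$ is too. Transitions and policies are Markov kernels. The family $\{R_\theta\}_{\theta\in\Theta}$ is equicontinuous on $\mathcal Z$.

**Assumption 2** (Bounded Returns). We have $|R|\le B$ for a constant $B>0$, and $H<\infty$ (that is, $\gamma<1$ or $L<\infty$).

**Assumption 3** (MSE). For each $K$, the parameter $\theta_K$ is a global minimizer of $\hat L_K$.

**Assumption 4** (Model Capacity). For some $\theta^\dagger\in\Theta$, the model $\bar R:=R_{\theta^\dagger}$ equals $m$ at $\mu$-almost every point.

**Assumption 5** (Data Coverage). $\operatorname{supp}P_S=\mathcal S$.

These are the original assumptions with the conditions on $\Theta$, on continuity in $\theta$, and on compactness of $\mathcal A$ removed. The uniform bound on rewards is the one the original proof uses to bound its losses and returns. The original also lets $P_S$ omit unreachable states. In that case, read $\operatorname{supp}P_S$ for $\mathcal S$ throughout, since rollouts stay in this compact set.

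Let $S\sim P_S$ be independent of $(R,T)$. Define the label noise $\xi=R(S)-\bar R(S,T)$, so that $|\xi|\le c:=B+\|\bar R\|$. Inside averages, functions on $\mathcal Z$ are evaluated at $(S,T)$. For nonempty open $U\subseteq\mathcal Z$ and Borel $C\subseteq\mathcal Z$,

$$
\mu(U)>0,\qquad \mathbb E[\xi\mathbf 1_C]=\int_C(m-\bar R)\,d\mu=0. \tag{1}
$$

The first holds because $U$ contains a product of nonempty open subsets of the two supports. The second follows from the independence of $S$ and Assumption 4.

For a bounded measurable function $\varphi$ of $(R,T,S)$,

$$
\hat{\mathbb E}_K[\varphi]:=\frac1K\sum_{k=1}^K\frac1M\sum_{j=1}^M\varphi(R_k,T_k,S_{k,j})\xrightarrow{\text{a.s.}}\mathbb E[\varphi]. \tag{2}
$$

This is the strong law of large numbers for the inner averages, which are bounded and i.i.d.

### A.2 Optimality of $\bar R$ as a reward function

**Lemma A.1.** *Suppose that $R$ is continuous. Then for $P_T$-almost every $t$, we have $\bar J_t(\pi)=J_{\bar R(\cdot,t)}(\pi)$ for all $\pi$ and all $d_0$.*

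*Proof.* By Assumption 4 and Fubini's theorem, for almost every $t$ the functions $m(\cdot,t)$ and $\bar R(\cdot,t)$ agree $P_S$-almost everywhere, hence on a dense set by Assumption 5. Both are continuous, the first by bounded convergence, so they agree on all of $\mathcal S$. The law of a rollout of $\pi$ does not depend on $r$, and returns are bounded by $HB$. Fubini's theorem therefore gives $\bar J_t(\pi)=J_{m(\cdot,t)}(\pi)=J_{\bar R(\cdot,t)}(\pi)$. $\square$

*Remark A.2.* Schwarzer et al. assume continuity of $R$ in their main-text statement, but do not repeat it in their appendix. It cannot simply be dropped. Let $\mathcal S=\mathcal A=[0,1]$, let the next state equal the action, and take $S_0=1$, $\gamma=1/2$ and $L=\infty$. Let $P_S$ be uniform, $T$ constant, $R=\mathbf 1_{\{0\}}$, and let the only model be $0$. Assumptions 1–5 hold, and every policy is optimal for the learned reward. Yet staying at $1$ earns $0$, while moving to $0$ and staying there earns $1$.

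### A.3 Convergence of $(R_{\theta_K})$

**Lemma A.3** (Uniform Convergence). *Almost surely, $e_K:=\|R_{\theta_K}-\bar R\|\to0$.*

*Proof.* Fix $\varepsilon>0$. Call $\theta$ *bad* if $D_\theta:=\|R_\theta-\bar R\|\ge\varepsilon$, and for bad $\theta$ put $g_\theta=(R_\theta-\bar R)/D_\theta$. These functions have norm $1$, and they are equicontinuous because $D_\theta\ge\varepsilon$. So for each $\delta>0$, the compact space $\mathcal Z$ has a finite cover $\mathcal U_\delta$ by nonempty open sets, on each of which every $g_\theta$ varies by at most $\delta$.

Let $q=\min_{U\in\mathcal U_{1/2}}\mu(U)$, which is positive by (1), and set $\delta=\varepsilon q/(16c)$. Removing from each member of $\mathcal U_\delta$ the earlier members gives a finite Borel partition $\mathcal C$ of $\mathcal Z$. These choices depend on neither $\theta$ nor the data. For each bad $\theta$:

- $|g_\theta|$ attains the value $1$ in some $U\in\mathcal U_{1/2}$, so $g_\theta^2\ge\frac14\mathbf 1_U$.
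- On each $C\in\mathcal C$, the function $g_\theta$ is within $\delta$ of a constant in $[-1,1]$.

Since $R_\theta(S,T)-R(S)=D_\theta g_\theta-\xi$, expanding the square and using these two facts gives

$$
\begin{aligned}
\frac{\hat L_K(\theta)-\hat L_K(\theta^\dagger)}{D_\theta}
&=D_\theta\,\hat{\mathbb E}_K[g_\theta^2]-2\,\hat{\mathbb E}_K[\xi g_\theta]\\
&\ge\frac{\varepsilon}{4}\min_{U\in\mathcal U_{1/2}}\hat{\mathbb E}_K[\mathbf 1_U]
-2\sum_{C\in\mathcal C}\big|\hat{\mathbb E}_K[\xi\mathbf 1_C]\big|-2c\delta .
\end{aligned}\tag{3}
$$

The last line does not depend on $\theta$. By (1) and (2), it converges almost surely to $\varepsilon q/4-2c\delta=\varepsilon q/8>0$. Once it is positive, every bad $\theta$ has larger loss than $\theta^\dagger$, so $e_K<\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. $\square$

The probability-one event here is the same for all choices of minimizers, so no measurable selection is needed.

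*Remark A.4.* The last line of (3) is positive whenever its finitely many averages lie within some fixed $u>0$ of their means. An average of $K$ independent variables in an interval of length $\ell$ misses its mean by $u$ or more with probability at most $2e^{-2Ku^2/\ell^2}$ (Hoeffding, 1963). Hence $e_K<\varepsilon$ outside an event of probability at most $ae^{-bK}$, where $a,b>0$ do not depend on $K$ or $M$. By the Borel–Cantelli lemma, Lemma A.3 also holds when $M$ varies with $K$, or when the dataset is redrawn for each $K$.

### A.4 Convergence of the optimal policies

**Main Theorem** (Asymptotic Optimality of SRI). *Suppose that Assumptions 1–5 hold. For $t\in\mathcal X$, let $\pi_{K,t}$ be any optimal policy for the reward $R_{\theta_K}(\cdot,t)$.*

**Claim:**

1. *Almost surely, $e_K=\sup_{\mathcal S\times\mathcal X}|R_{\theta_K}-\bar R|\to0$.*
2. *For every $t\in\mathcal X$,*
$$0\le\sup_\pi J_{\bar R(\cdot,t)}(\pi)-J_{\bar R(\cdot,t)}(\pi_{K,t})\le2He_K.$$
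3. *If $R$ is continuous, then for all $t$ outside a fixed $P_T$-null set,*
$$0\le\sup_\pi\bar J_t(\pi)-\bar J_t(\pi_{K,t})\le2He_K.$$

*In particular, for continuous $R$, the posterior expected returns of SRI's policies converge almost surely to the Bayes-optimal return, uniformly over these $t$.*

*Proof.* Claim 1 is Lemma A.3. For Claim 2, write $\bar r=\bar R(\cdot,t)$ and $\hat r=R_{\theta_K}(\cdot,t)$. Since $|\hat r-\bar r|\le e_K$, every policy $\pi$ satisfies

$$
J_{\bar r}(\pi)\le J_{\hat r}(\pi)+He_K\le J_{\hat r}(\pi_{K,t})+He_K\le J_{\bar r}(\pi_{K,t})+2He_K .
$$

Taking the supremum over $\pi$ proves Claim 2. Lemma A.1 turns Claim 2 into Claim 3. $\square$

Neither $e_K$ nor the null set depends on $d_0$. For a policy that is optimal from every state, taking $d_0$ to be a point mass therefore gives the same bounds for its value function, uniformly over the initial state.
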